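# The Worst Gaussian Restricted Boltzmann Machine: Sharp Constants for Stochastic Spectral Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic spectral descent (SSD) trains a Gaussian Restricted Boltzmann Machine (RBM) by minimizing quadratic upper bounds on its loss, assuming that the weight matrix has spectral norm at most $R$. We ask which machine is the worst case for these bounds, and hence what their best constants are. For the two bias vectors we give the exact answer for every size and every $R$: the worst machine has constant weights. This follows from an extremal inequality. Among all Ising models with interaction matrix $0\preceq J\preceq\beta I$ and arbitrary field, the zero-field Curie–Weiss model has the largest covariance norm, and it is the only maximizer up to spin flips. For the weight and precision matrices we determine the Schatten-$\infty$ constants within an absolute factor, and asymptotically exactly when $R\le2$. With $N_h$ hidden units, the weight constant has order $N_h$, $N_h^{3/2}$ or $N_h^2$ according as $R<2$, $R=2$ or $R>2$. The constant-weight machine also has the largest Poincaré constant.

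## 1 Introduction

The step that a descent method can safely take is set by the curvature of the loss in the chosen norm. Carlson, Cevher and Carin [5] measured the curvature of the Bernoulli RBM in the $l_\infty$ and Schatten-$\infty$ norms and obtained SSD. Fan [12] extended the method to Gaussian inputs under the assumption $\|W\|\le R$, giving one upper bound on the log-partition function for each of the four parameters.

The constants in [12] are partly unspecified and are absorbed into the learning rate. It is therefore unclear what the assumption on $W$ buys. We ask: *among all Gaussian RBMs of a given size with $\|W\|\le R$, which has the largest curvature, and how large is it?*

This is a non-convex problem over all weights and biases, and its objective is a sum of $2^{N_h}$ terms. For the bias directions it nevertheless has an exact solution, the machine with all weights equal (Theorems 2 and 3). For the matrix directions, a machine of rank two is extremal within an absolute factor, and is asymptotically extremal up to and including the critical radius $R=2$ (Theorems 5 and 6). The constant-weight machine also has the smallest Langevin spectral gap (Theorem 7). As a by-product, we find that the hidden-bias bound of [12] holds for all sizes exactly when $R\le\sqrt3$.

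#### Related Works

The hidden layer is an Ising model on $n=N_h$ spins with $0\preceq J\preceq\beta I$ and $\beta=R^2/4$, so the closest results concern this class. Its threshold $\beta=1$ is well known. Following Bauerschmidt and Bodineau [4], Eldan, Koehler and Zeitouni [10] proved a Poincaré inequality that bounds the covariance norm by $1/(1-\beta)$. Refinements use the diagonal of $J$ [2] or its entrywise hyperbolic tangent [13]. Chen, Chen, Yin and Zhang [7] proved an $O(\sqrt n)$ bound for rank-one models with $\beta\le1+O(n^{-1/2})$ and used it to bound critical mixing times. Pei [17] obtained critical and near-critical influence bounds for ferromagnets of bounded degree. Variances of quadratic forms are known up to constants under Dobrushin's condition [1]. The Curie–Weiss model is the standard example showing that a threshold or an order of growth in this literature cannot be improved. Lemma 1 shows that it is the exact maximizer, for every $n$ and on both sides of the threshold.

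We borrow three ideas. Reduction to rank one is the needle decomposition of [10]; we give a short proof of the form we need. External fields are removed by the inequality of Ding, Song and Sun [8], as in [17]. Comparing a spectral gap with that of a one-dimensional model is the method of Chen and Wang [6]; see also [3].

## 2 Preliminaries

### 2.1 RBM with Gaussian Input

Write $n=N_h$. For $v\in\mathbb R^{N_v}$ and $h\in\{0,1\}^n$ the energy is
$$E(v,h)=-v^\top C^{-1}Wh+\tfrac12(v-b)^\top C^{-1}(v-b)-a^\top h .$$
The negative log-likelihood is $\mathcal L=f+g$, where $g$ is the data term and $f$ is the log-partition function. Up to an additive constant,
$$f(\theta)=\log\sum_h\exp\Big(a^\top h+b^\top C^{-1}Wh+\tfrac12h^\top W^\top C^{-1}Wh\Big)-\tfrac12\log\det C^{-1}.\tag{1}$$
Multiplying $v,b,W$ by $C^{-1/2}$ turns any machine into one with $C=I$. We measure parameters and perturbations in these coordinates.

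### 2.2 Norms and Smoothness Constants

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Schatten-$\infty$ norm. For $R,B>0$ let
$$\Theta=\{C=I,\ \|W\|\le R,\ |b|\le B,\ a\in\mathbb R^n\},\qquad \beta=R^2/4 .$$
Let $L_a,L_b,L_C,L_W$ be the suprema over $\Theta$ of the second derivative of $f$ along a unit perturbation of $a$, $b$, $C^{-1}$ or $W$. The norm is $l_\infty$ for vectors and Schatten-$\infty$ for matrices, and perturbations of $C^{-1}$ are symmetric. Thus $L_W$ is the least constant for which
$$f(W+U)\le f(W)+\langle\nabla_Wf,U\rangle+\tfrac12L_W\|U\|^2$$
whenever both machines lie in $\Theta$. The same description applies to $L_a$ and $L_b$.

### 2.3 Ising Models and the Constant-Weight Machine

For $x\in\{\pm1\}^n$ let $\nu_{J,\eta}(x)\propto e^{x^\top Jx/2}\prod_i(1+x_i\tanh\eta_i)$. Let $\mathcal I_n(\beta)$ be the compact set of these laws with $0\preceq J\preceq\beta I$ and $\eta\in[-\infty,\infty]^n$. By (1), for $\theta\in\Theta$ the vector $x=2h-\mathbf1$ has such a law, with
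$$J=\tfrac14W^\top W,\qquad\eta=\tfrac12(a+W^\top b)+J\mathbf1 .$$

The *constant-weight machine* $\theta_*$ has $W=R\,\mathbf1\mathbf1^\top/\sqrt{nN_v}$, $b=0$ and $a=-R^2\mathbf1/2$. Its hidden law is the Curie–Weiss model $\nu_*\propto e^{\beta S^2/2n}$, where $S=\sum_ix_i$. Put $M_n(t)=\mathbb E_*e^{tS}$ and
$$\chi_n=\chi_n(\beta)=\frac{\mathbb E_*S^2}{n}=\frac{\sum_j\binom nj(n-2j)^2e^{\beta(n-2j)^2/2n}}{n\sum_j\binom nje^{\beta(n-2j)^2/2n}} .$$
The following facts are classical ([11]; see Appendix A.2). The function $\chi_n$ is nondecreasing in $\beta$, and
$$\chi_n\ge\max\Big\{1,\ n\Big(1-\frac{2\log2}{\beta}\Big)\Big\},\qquad\chi_n\le\frac1{1-\beta}\ \text{ if }\beta<1.\tag{2}$$
For fixed $\beta$ and $n\to\infty$,
$$\chi_n\to\frac1{1-\beta}\ \ (\beta<1),\qquad\chi_n\sim\kappa\sqrt n\ \ (\beta=1),\qquad\chi_n\sim m_\beta^2\,n\ \ (\beta>1).\tag{3}$$
Here $\kappa=\sqrt{12}\,\Gamma(3/4)/\Gamma(1/4)\approx1.171$, and $m_\beta$ is the positive root of $m=\tanh\beta m$.

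## 3 The Worst Gaussian RBM

We treat $f$ first and then $g$. Proofs of the numbered statements are in Appendix A.3.

### 3.1 Sharp Upper Bound of $f(\theta)$

The curvature in a bias direction is the variance of a linear function of the hidden units. The following lemma is our main inequality.

**Lemma 1.** *For every $n\ge1$, $\beta\ge0$, $\nu\in\mathcal I_n(\beta)$ and $u\in\mathbb R^n$,*
$$\mathbb E_\nu e^{u^\top x}\;\mathbb E_\nu e^{-u^\top x}\le M_n\big(|u|/\sqrt n\big)^2,\tag{4}$$
$$\operatorname{Var}_\nu(u^\top x)\le\chi_n(\beta)\,|u|^2.\tag{5}$$
*Both are equalities if the $|u_i|$ are equal and nonzero and $(\operatorname{sign}(u_i)x_i)_i$ has law $\nu_*$. For $n\ge2$, $\beta>0$ and $u\ne0$, this is the only case of equality in (5).*

**Theorem 2.** *We have $L_a=n\chi_n/4$. For $n\ge2$, a machine attains this value if and only if $\eta=0$ and the columns of $W$ agree up to sign and have length $R/\sqrt n$. Moreover, for every $\theta\in\Theta$ and every step $\Delta$,*
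$$f(a+\Delta)+f(a-\Delta)-2f(a)\le2\log M_n(\|\Delta\|_\infty/2),$$
*with equality at $\theta_*$ when $\Delta$ is a multiple of $\mathbf 1$.*

Theorem 2 of [12] asserts that $L_a\le n$ with no condition on $W$. Its proof bounds $\max_h(h^\top\Delta)^2$ by $n\|\Delta\|_\infty^2$, where the factor should be $n^2$. By our Theorem 2, the assertion holds on $\Theta$ exactly when $\chi_n\le4$. By (2) and (3), this is so for all $n$ exactly when $R\le\sqrt3$.

**Theorem 3.** *We have $L_b=N_v\beta\chi_n$, and $\theta_*$ attains this value.*

The matrix parameters lead to quadratic functions of $h$, so we need a second lemma. For $\alpha,\lambda\ge0$ define
$$K_k=\alpha\sqrt{n-3k/4}+\lambda,\qquad Q(\alpha,\lambda)=\max_{1\le k\le n}\chi_k(\beta)K_k^2 .$$
We call a sequence of parameters *sharp* if $n\to\infty$ and either $\limsup R\le2$ or $R\to\infty$. All other parameters may vary freely. In particular, every sequence with $n\to\infty$ and $R\to2$, from either side, is sharp.

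**Lemma 4.** *Let $q(h)=h^\top Ah+2\ell^\top h$, where $A$ is symmetric, $\|A\|\le\alpha$ and $|\ell|\le\lambda$. If the law of $2h-\mathbf1$ lies in $\mathcal I_n(\beta)$, then*
$$\operatorname{Var}q\le\min\Big\{28\,Q(\alpha,\lambda),\ \max_{1\le k\le n}kK_k^2\Big\}.$$
*Along a sharp sequence, $28$ can be replaced by $1+o(1)$.*

**Theorem 5.** *Let $N_v\ge2$ and $Q=Q(R^2/2,RB/2)$. Then*
$$N_v/2+Q\le L_C\le N_v/2+28Q .$$
*Along a sharp sequence, $L_C\sim N_v/2+Q$.*

**Theorem 6.** *Let $N_v\ge2$ and $Q=Q(R,B/2)$. Then $n/4+Q\le L_W\le n+28Q$. Along a sharp sequence,*
$$L_W\sim n+\max_{1\le k\le n}\chi_k(R^2/4)\Big(R\sqrt{n-3k/4}+B/2\Big)^2 .$$

The lower bounds come from a machine in which $k$ hidden units form a Curie–Weiss block and the others are always on. The first group fluctuates, and the second amplifies the effect of that fluctuation on $q$. The bounds on $L_W$ do not involve $N_v$, whereas the bound in [12] carries a factor $N_vN_h$.

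### 3.2 Sharp Upper Bound of $g(\theta)$

Let $W_j$ be the $j$-th column of $W$. The data term is the average over the data of
$$\tfrac12(v-b)^\top C^{-1}(v-b)-\sum_j\log\big(1+e^{v^\top C^{-1}W_j+a_j}\big).$$
As noted in [12], it is concave in each of $a$, $W$ and $C^{-1}$. This concavity gives no improvement valid for all data. Indeed, machines with no zero column are dense in $\Theta$. For such a machine, take the single data point $tv_0$ with $v_0^\top W_j\ne0$ for all $j$. The three second derivatives of $g$ are then $O(t^2e^{-ct})$ as $t\to\infty$, for some $c>0$.

The second derivative in $b$ is $|\Delta|^2$, which equals $N_v$ in the extremal direction $\Delta=\mathbf1$ of Theorem 3. Hence the best data-independent constants for $\mathcal L$ are $L_a$, $L_b+N_v$, $L_C$ and $L_W$.

### 3.3 Revisiting Stochastic Spectral Descent

The SSD weight update with step size $\epsilon$ minimizes $\langle\nabla_W\mathcal L,U\rangle+\|U\|^2/(2\epsilon)$. This surrogate bounds the change in loss throughout $\Theta$, for all data, if and only if $\epsilon\le1/L_W$.

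#### Computation complexity

Each gradient estimate requires samples from the model, so we also ask which machine is slowest to sample. Let $c_P(\theta)$ be the least constant in
$$\operatorname{Var}F(v)\le c_P\,\mathbb E|\nabla F(v)|^2.$$
It is the relaxation time of Langevin dynamics on the visible layer. The alternating Gibbs sampler used in contrastive divergence has relaxation time $t_{\rm rel}=1/(1-\rho^2)$, where $\rho$ is the maximal correlation of $v$ and $h$ [16]. Let $c_*$ be the Poincaré constant of the one-dimensional density
$$\pi_*\propto e^{-V_*},\qquad V_*(s)=s^2/2-n\log\cosh\big(s\sqrt{\beta/n}\big).$$

**Theorem 7.** *For all $n$, $N_v$ and $R$,*
$$\max_\Theta c_P=c_P(\theta_*)=c_*,\qquad c_*\le t_{\rm rel}(\theta_*)\le\sup_\Theta t_{\rm rel}\le1+\beta c_* .$$

#### Discussion

We have $c_*\ge\operatorname{Var}_{\pi_*}s=1+\beta\chi_n$. Thus $\theta_*$ is the slowest machine for Gibbs sampling up to a factor $\beta+1/(1+\beta\chi_n)$. This factor never exceeds $1+\beta$, and it tends to $1$ when $n\to\infty$ and $\limsup R\le2$.

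## 4 Examples

We evaluate the formulas for fixed $R,B$ and $n\to\infty$, with $N_v\ge2$. By (3), the leading terms are as follows.

| | $L_a$ | $L_b/N_v$ | $L_W$ |
|---|---|---|---|
| $R<2$ | $\dfrac{n}{4-R^2}$ | $\dfrac{R^2}{4-R^2}$ | $\dfrac{4+3R^2}{4-R^2}\,n$ |
| $R=2$ | $\dfrac\kappa4\,n^{3/2}$ | $\kappa\,n^{1/2}$ | $\dfrac{16\kappa}9\,n^{3/2}$ |
| $R>2$ | $\dfrac{m_\beta^2}4\,n^2$ | $\beta m_\beta^2\,n$ | between $\dfrac{m_\beta^2R^2}3\,n^2$ and $\dfrac{R^2}3\,n^2$ |

At $R=2$ we maximize $\sqrt k\,(n-3k/4)$, which gives $k=4n/9$. The resulting machine keeps five ninths of its hidden units switched on. For $R>2$ the maximum is at $k=2n/3$, and the upper estimate uses the second bound of Lemma 4.

At the radius $R=\sqrt{15}$ mentioned in [12], we have $m_\beta^2>0.997$. The leading coefficient of $L_W$ therefore lies between $4.98$ and $5$. By (2), the bound $L_a\le n$ fails at this radius for every $n\ge7$.

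## 5 Conclusion and Future Work

Under a spectral norm constraint, the constant-weight Gaussian RBM exactly maximizes both bias curvatures and the Poincaré constant. The matrix curvatures are governed by a two-block version of it. We have not determined the leading coefficients of $L_W$ and $L_C$ for fixed $R>2$, nor whether $\theta_*$ exactly maximizes $t_{\rm rel}$. The same extremal question can be asked for Bernoulli inputs.

## Appendices

### A.1 Hessian Computation

Differentiating (1) twice at $C=I$ gives
$$\begin{aligned}
D_a^2f[\Delta]&=\tfrac14\operatorname{Var}(\Delta^\top x),\\
D_b^2f[\Delta]&=\tfrac14\operatorname{Var}(\Delta^\top Wx),\\
D_{C^{-1}}^2f[U]&=\tfrac12\operatorname{tr}U^2+\operatorname{Var}\big(\tfrac12h^\top W^\top UWh+b^\top UWh\big),\\
D_W^2f[U]&=\mathbb E|Uh|^2+\operatorname{Var}\big(h^\top W^\top Uh+b^\top Uh\big).
\end{aligned}\tag{6}$$

### A.2 Derivations for Rank-One Models

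Let $x\sim\nu_{ww^\top,\eta}$ with $\eta$ finite, and let $s=w^\top x+Z$, where $Z$ is an independent standard Gaussian. Completing the square shows that $s$ has density
$$\pi_{w,\eta}(s)\propto e^{-s^2/2}\prod_i\cosh(w_is+\eta_i).$$
Given $s$, the spins are independent with means $m_i(s)=\tanh(w_is+\eta_i)$. The exponential tilt $e^{ts}\pi_{w,\eta}(s)$, once normalized, is a translate of $\pi_{w,\eta+tw}$.

For $\nu_*$ all the $w_i$ equal $\bar w=\sqrt{\beta/n}$, and the density is $\pi_*$. Consequently
$$1+\beta\chi_n=\mathbb E_{\pi_*}s^2,\qquad\chi_n=1+(n-1)\,\mathbb E_{\pi_*}\tanh^2(\bar ws).\tag{7}$$
Laplace's method applied to the first identity gives (3). Since $V_*''\ge1-\beta$, the Brascamp–Lieb inequality gives the upper bound in (2). The function $\Lambda(\beta)=\log\big(2^{-n}\sum_xe^{\beta S^2/2n}\big)$ is convex, vanishes at $0$, and has derivative $\chi_n/2$. Hence $\chi_n$ is nondecreasing, $\chi_n\ge\chi_n(0)=1$, and $\beta\chi_n/2\ge\Lambda(\beta)\ge\beta n/2-n\log2$. This gives the rest of (2).

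Let $\phi(z)$ be one of $\tanh^2z$, $z\tanh z$ and $\log\cosh z$. The corresponding values of $\phi'(z)/z$ are
$$2\,\frac{\tanh z}{z}\operatorname{sech}^2z,\qquad\frac{\tanh z}z+\operatorname{sech}^2z,\qquad\frac{\tanh z}z .$$
Each is positive and strictly decreasing for $z>0$. So $y\mapsto\phi(\sqrt y)$ is strictly increasing and strictly concave, and
$$\sum_i\phi(z_i)\le n\,\phi(r/\sqrt n)\quad\text{whenever }|z|\le r.\tag{8}$$
Equality holds only if every $|z_i|$ equals $r/\sqrt n$. In particular, for $|w|^2\le\beta$ and $s\ge0$,
$$s-\sum_iw_i\tanh(w_is)\ge V_*'(s).\tag{9}$$
This says that $\pi_*/\pi_{w,0}$ is nondecreasing in $|s|$. Therefore
$$\mathbb E_{\pi_{w,0}}F(|s|)\le\mathbb E_{\pi_*}F(|s|)\quad\text{for every bounded nondecreasing }F.\tag{10}$$

Finally, suppose that $J_{ij}\ge0$ for $i\ne j$, and let $\bar x(\eta)$ be the mean of $\nu_{J,\eta}$. Theorem 1.1 of [8] states that
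$$\bar x_i(\eta+u)-\bar x_i(\eta-u)\le2\,\bar x_i(u)\qquad(\eta\in\mathbb R^n,\ u\in[0,\infty)^n).\tag{11}$$
The FKG inequality and Corollary 1.3 of [8] give, for all $\eta\in[-\infty,\infty]^n$,
$$0\le\operatorname{Cov}_{J,\eta}(x_i,x_j)\le\mathbb E_{J,0}\,x_ix_j .\tag{12}$$

### A.3 Theorem Proof

We begin with the reduction to rank one, a form of the needle decomposition of [10]. Write $\nu(\varphi)=\mathbb E_\nu\varphi$.

**Lemma 8.** *For any real functions $\xi,\varphi,\psi$ on the cube, the maximum of $\Phi(\nu)=\nu(\xi)+\nu(\varphi)\nu(\psi)$ over $\mathcal I_n(\beta)$ is attained at some $\nu_{ww^\top,\eta}$ with $|w|^2\le\beta$.*

*Proof.* Fix $\varepsilon>0$. Let $(J,\eta)$ maximize $\Phi(\nu_{J,\eta})-\varepsilon\operatorname{tr}J$, and put $\nu=\nu_{J,\eta}$. Suppose that $J$ has rank at least two. Then its range contains a unit vector $z$ with $\operatorname{Cov}_\nu(\varphi,z^\top x)=0$. For small $t>0$ we have $0\preceq J-tzz^\top\preceq\beta I$.

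Draw $x\sim\nu$ and let $Y=tz^\top x+\sqrt t\,Z$. By Bayes' rule, the law of $x$ given $Y$ is $\nu_Y=\nu_{J-tzz^\top,\,\eta+Yz}$. Maximality gives
$$\Phi(\nu_Y)\le\Phi(\nu)-\varepsilon t.\tag{13}$$
As functions of $(t,Y)$, both $\nu_Y(\varphi)$ and $\nu_Y(\psi)$ have bounded first and second derivatives, since these derivatives are cumulants of bounded variables. By the choice of $z$, the $Y$-derivative of $\nu_Y(\varphi)$ vanishes at $(0,0)$. Thus
$$\nu_Y(\varphi)-\nu(\varphi)=O(t+Y^2),\qquad\nu_Y(\psi)-\nu(\psi)=O(t+|Y|).$$
Since $\mathbb E\nu_Y=\nu$,
$$\mathbb E\Phi(\nu_Y)-\Phi(\nu)=\mathbb E\big[(\nu_Y(\varphi)-\nu(\varphi))(\nu_Y(\psi)-\nu(\psi))\big]=O(t^{3/2}).$$
This contradicts (13) for small $t$. So $J$ has rank at most one, and $\Phi(\nu)\ge\max\Phi-\varepsilon n\beta$. Let $\varepsilon\to0$ and use compactness. ∎

The variance of $\varphi$ is the case $\xi=\varphi^2$, $\psi=-\varphi$.

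**Proof of Lemma 1.** By Lemma 8 and continuity, it suffices to prove (4) for $J=ww^\top$ and finite $\eta$. After flipping spins we may assume $w\ge0$.

*Removing the field.* Let $\hat u=(|u_i|)_i$. By (12), $\bar x$ is nondecreasing in every coordinate. Together with (11), this gives for $t\ge0$
$$|\bar x_i(\eta+tu)-\bar x_i(\eta-tu)|\le\bar x_i(\eta+t\hat u)-\bar x_i(\eta-t\hat u)\le2\bar x_i(t\hat u).$$
Hence the logarithm of the left side of (4) is
$$\int_0^1u^\top\big(\bar x(\eta+tu)-\bar x(\eta-tu)\big)dt\le2\int_0^1\hat u^\top\bar x(t\hat u)\,dt=2\log\mathbb E_{ww^\top,0}\,e^{\hat u^\top x}.$$

*Equalizing the weights.* Let $e_j$ be the elementary symmetric polynomials. Conditioning on $s$ and using its symmetry,
$$\mathbb E_{ww^\top,0}\,e^{\hat u^\top x}=\prod_i\cosh\hat u_i\cdot\mathbb E_{\pi_{w,0}}\sum_{j\text{ even}}e_j(y),\qquad y_i=\tanh(\hat u_i)\tanh(w_i|s|).$$
Put $\bar u=|u|/\sqrt n$. By (8), $\prod_i\cosh\hat u_i\le\cosh^n\bar u$. By Cauchy–Schwarz and (8), the mean of the $y_i$ is at most $\bar y=\tanh(\bar u)\tanh(\bar w|s|)$. Maclaurin's inequality then gives $e_j(y)\le\binom nj\bar y^j$. Since $\bar y$ is nondecreasing in $|s|$, (10) yields
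$$\mathbb E_{ww^\top,0}\,e^{\hat u^\top x}\le\cosh^n\bar u\cdot\mathbb E_{\pi_*}\sum_{j\text{ even}}\binom nj\bar y^j=M_n(\bar u).$$
This proves (4). Replacing $u$ by $tu$ and comparing the terms of order $t^2$ proves (5). The stated laws give equality by definition.

*Uniqueness in rank one.* Let $n\ge2$, $\beta>0$, $|u|=1$ and $w\ge0$. We apply (12) twice, then Maclaurin's inequality, Cauchy–Schwarz with (8), and finally (10) with (7):
$$\begin{aligned}
\operatorname{Var}(u^\top x)&\le\sum_{i,j}\hat u_i\hat u_j\operatorname{Cov}(x_i,x_j)\le\sum_{i,j}\hat u_i\hat u_j\,\mathbb E_{ww^\top,0}\,x_ix_j\\
&\le1+\frac{n-1}n\,\mathbb E_{\pi_{w,0}}\Big(\sum_i\hat u_i\tanh(w_is)\Big)^2\\
&\le1+(n-1)\,\mathbb E_{\pi_{w,0}}\tanh^2(\bar ws)\le\chi_n .
\end{aligned}$$
Suppose equality holds throughout. The fourth inequality forces $w_i=\bar w$ and $\hat u_i=n^{-1/2}$ for all $i$. The diagonal terms in the second force $\operatorname{Var}x_i=1$. So $\eta$ is finite and $\bar x(\eta)=0$. Since $\bar x$ is the gradient of a strictly convex function, $\eta=0$. All covariances are now positive, so the first inequality forces the $u_i$ to have one sign. Undoing the flips, we obtain the law in the statement. Call it $\nu^u$.

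*Uniqueness in general.* Suppose $\nu\in\mathcal I_n(\beta)$ gives equality in (5). Fix any function $\xi$. For $\delta>0$, Lemma 8 provides a maximizer $\nu_\delta$ of $\nu'\mapsto\operatorname{Var}_{\nu'}(u^\top x)+\delta\nu'(\xi)$ that has rank at most one. Comparing it with $\nu$ and using (5), we get
$$\nu_\delta(\xi)\ge\nu(\xi),\qquad\operatorname{Var}_{\nu_\delta}(u^\top x)\ge\chi_n-2\delta\|\xi\|_\infty .$$
Every limit point as $\delta\to0$ is an equality case of rank at most one, and so equals $\nu^u$. Thus $\nu^u(\xi)\ge\nu(\xi)$ for every $\xi$, which means $\nu=\nu^u$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $u=\Delta/2$, so that $|u|\le\sqrt n\,\|\Delta\|_\infty/2$. Then (5) and (6) give $L_a\le n\chi_n/4$. The second difference of $f$ is the logarithm of the left side of (4), and $M_n$ is increasing on $[0,\infty)$. This gives the finite-step bound. Both bounds are attained at $\theta_*$ in the direction $\mathbf1$.

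The machines described in the theorem have Curie–Weiss hidden law up to flips, so they attain $L_a$. Conversely, suppose a machine attains $L_a$. Its hidden law determines $\eta$ and the off-diagonal entries of $J$. By Lemma 1, $\eta=0$, and after changing the signs of some columns, $J_{ij}=\beta/n$ for $i\ne j$. The inequality $\mathbf1^\top J\mathbf1\le\beta n$ now gives $\operatorname{tr}J\le\beta$. Therefore
$$\tfrac14\sum_{i<j}|W_i-W_j|^2=(n-1)(\operatorname{tr}J-\beta)\le0 .$$
The columns are equal, and their squared length is $4\beta/n=R^2/n$. ∎

**Proof of Theorem 3.** Apply (5) with $u=W^\top\Delta/2$, for which $|u|^2\le\beta N_v\|\Delta\|_\infty^2$. Equality holds at $\theta_*$ with $\Delta=\mathbf1$. ∎

The next lemma is a case of the cut criterion of [14].

**Lemma 9.** *Let $\pi$ be a positive density on $\mathbb R$ with all exponential moments finite. Let $\pi'\propto\pi e^c\mathbf1_D$, where $D$ is a bounded interval and $c$ is concave on $D$. Then some exponential tilt of $\pi$ has variance at least that of $\pi'$.*

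*Proof.* The means of the tilts cover $\mathbb R$, so some tilt $\pi_t$ has the same mean as $\pi'$. Since $\pi'/\pi_t$ is log-concave, the set $\{\pi'>\pi_t\}$ is an interval. Let $s_1,s_2$ be its endpoints. Then $(s-s_1)(s-s_2)(\pi'-\pi_t)\le0$ everywhere. Integrating proves the claim. ∎

**Proof of Lemma 4.** By scaling, assume $K_0=\alpha\sqrt n+\lambda=1$. Then $K_k\ge1/2$ for all $k$, so $Q\ge\chi_n/4$. With $y(h)=Ah+\ell$ we have
$$q(h)-q(h')=(h-h')^\top\big(y(h)+y(h')\big).\tag{14}$$

*Step 1: the range of $q$.* If $h$ and $h'$ differ in $k$ places, then $|h+h'|^2\le4n-3k$. So (14) gives $|q(h)-q(h')|\le2\sqrt kK_k$. A variance is at most a quarter of the squared range, hence
$$\operatorname{Var}q\le\max_kkK_k^2.$$
For $\beta\ge2$, (2) bounds this by $Q/(1-2\log2/\beta)$. That is at most $4Q$, and it is $(1+o(1))Q$ when $\beta\to\infty$.

*Step 2: product laws.* Suppose the $h_i$ are independent with means $p_i$. Fix all coordinates except the $i$-th, and let $y^0,y^1$ be the values of $y_i(h)$ at $h_i=0,1$. By (14) and Cauchy–Schwarz, the conditional variance of $q$ is
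$$p_i(1-p_i)(y^1+y^0)^2\le p_i(y^1)^2+(1-p_i)(y^0)^2 .$$
The Efron–Stein inequality [9] gives $\operatorname{Var}q\le\mathbb E|y(h)|^2\le1$.

*Step 3: general laws.* By Lemma 8 and continuity, we may take $J=ww^\top$ and $\eta$ finite. Put $G(s)=\mathbb E[q\mid s]$ and $\sigma^2=1+\beta\chi_n$. By (5), $\operatorname{Var}s\le\sigma^2$. By Step 2,
$$|G'(s)|=|\operatorname{Cov}(q,w^\top x\mid s)|\le\sqrt\beta.$$
Therefore
$$\operatorname{Var}q\le1+\operatorname{Var}G(s)\le1+\beta+\beta^2\chi_n.\tag{15}$$
For $\beta\le2$ this is at most $7\chi_n\le28Q$. The non-asymptotic claim is proved.

For the asymptotic claim we may pass to subsequences. If $\beta\to\beta_0<1$, then (15) is at most $1/(1-\beta)$. Taking $k=\lfloor\sqrt n\rfloor$ gives $Q\ge(1-o(1))/(1-\beta_0)$, by (3) and monotonicity in $\beta$. It remains to treat $\beta\to1$.

*Step 4: restricting $s$ to an interval.* Let $\beta\to1$. By (3) and monotonicity, $\sigma^2\sim\chi_n\to\infty$ and $\sigma^2=o(n)$. Thus $Q\to\infty$ and $\sigma^2=O(Q)$. Fix $\varepsilon\in(0,1)$ and put
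$$s_0=\mathbb Es,\qquad\tau=(\sigma\sqrt n)^{-1/2},\qquad D=\{s:|s-s_0|\le\varepsilon/(2\tau)\}.$$
Since $\tau\sigma\to0$, we have $\mathbb P(s\notin D)\to0$. By Appendix A.2 and (5), every exponential tilt of $\pi_{w,\eta}$ has variance at most $\sigma^2$. Hence $\mathbb Ee^{t(s-s_0)}\le e^{t^2\sigma^2/2}$ for all $t$, and $\mathbb E(s-s_0)^4=O(\sigma^4)$.

Let $G_D=\mathbb E[G\mid D]$. Then $|G(s)-G_D|\le\sqrt\beta\,(|s-s_0|+\sigma)$. Applying Cauchy–Schwarz on the complement of $D$,
$$\operatorname{Var}G\le\mathbb E(G-G_D)^2\le\sup_D|G'|^2\cdot\operatorname{Var}(s\mid D)+o(\sigma^2).\tag{16}$$

*Step 5: the variance of $s$ on $D$.* Split the hidden units into three sets:

- $I_1$ contains those with $|w_i|>\tau$. Its size is at most $\beta/\tau^2=o(n)$.
- $I_2$ contains the remaining units with $|m_i(s_0)|>\varepsilon$. On $D$ they satisfy $|m_i(s)|\ge\varepsilon/2$.
- $I_3$ contains all others. On $D$ they satisfy $|m_i(s)|\le3\varepsilon/2$.

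Put $k=n-|I_2|$, $\omega=\sum_{I_2}w_i^2$ and $\gamma=(1-\varepsilon^2/4)\omega$. For large $n$ we have $\gamma\le\beta(1-\varepsilon^2/4)\le1-\varepsilon^2/8$. The function
$$\sum_{i\in I_2}\log\cosh(w_is+\eta_i)-\gamma s^2/2$$
is concave on $D$. So Lemma 9 applies to the law of $s$ given $D$, with
$$\pi(s)\propto e^{-(1-\gamma)s^2/2}\prod_{i\notin I_2}\cosh(w_is+\eta_i).$$
Under $\pi$, the variable $s\sqrt{1-\gamma}$ has the density of Appendix A.2 for a model on $k$ spins. The squared weight norm of that model is at most $\beta'=(\beta-\omega)/(1-\gamma)$. Applying (5) to its tilts, with the convention $\chi_0=0$, we obtain
$$\operatorname{Var}(s\mid D)\le\frac{1+\beta'\chi_k(\beta')}{1-\gamma}.$$

Pass to a subsequence on which $\omega$ converges. If its limit is positive, then $\lim\beta'<1$, and (2) gives $\operatorname{Var}(s\mid D)=O(1)$. In that case (15) and (16) give $\operatorname{Var}q=o(Q)$.

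Assume therefore that $\omega\to0$. Since $\beta\gamma\le\omega$, we have $\beta'\le\beta$, and
$$\operatorname{Var}(s\mid D)\le(1+o(1))\big(1+\chi_k(\beta)\big).\tag{17}$$

*Step 6: the slope of $G$ on $D$.* With $p=(\mathbf1+m(s))/2$ we have $G=p^\top Ap+2\ell^\top p+\sum_iA_{ii}p_i(1-p_i)$. Hence
$$G'=\sum_iw_i(1-m_i^2)\big((Ap+\ell)_i-\tfrac12A_{ii}m_i\big),$$
$$|G'|\le\sqrt\beta\,(\alpha|p|+\lambda)+\frac\alpha2\sum_i|w_im_i| .$$
On $D$, summing over the three sets gives
$$\sum_i|w_im_i|\le\sqrt{\beta|I_1|}+\sqrt{\omega n}+\tfrac32\varepsilon\sqrt{\beta n}=(O(\varepsilon)+o(1))\sqrt n .$$
Also $|I_3|=k-o(n)$, and $p_i^2\le1/4+O(\varepsilon)$ for $i\in I_3$. So
$$|p|^2\le n-3k/4+(O(\varepsilon)+o(1))\,n.$$
Using $n-3k/4\ge n/4$, $\alpha\sqrt n\le1$ and $K_k\ge1/2$, we conclude that
$$\sup_D|G'|\le(1+O(\varepsilon)+o(1))K_k.$$
Together with (15)–(17) and $K_k^2(1+\chi_k)\le1+Q$, this gives $\operatorname{Var}q\le(1+O(\varepsilon)+o(1))Q$. The constant in $O(\varepsilon)$ is absolute, so letting $\varepsilon\to0$ finishes the proof. ∎

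**Proof of Theorems 5 and 6.** For $\|U\|\le1$ we have $\operatorname{tr}U^2\le N_v$ in the third line of (6), and $|Uh|^2\le n$ in the fourth. Lemma 4 bounds the variance terms. For $C^{-1}$ it applies with $(\alpha,\lambda)=(R^2/2,RB/2)$. For $W$ it applies with $(\alpha,\lambda)=(R,B/2)$, after symmetrizing $W^\top U$. This proves the upper bounds.

For the lower bounds, fix $k$ and orthonormal vectors $\mathbf e_1,\mathbf e_2\in\mathbb R^{N_v}$. Define
$$Ph=\frac{\sum_{i\le k}h_i}{\sqrt k}\,\mathbf e_1+\frac{\sum_{i>k}h_i}{\sqrt{n-k}}\,\mathbf e_2,\qquad\mu=\frac{\sqrt k}2\,\mathbf e_1+\sqrt{n-k}\,\mathbf e_2,$$
omitting the second terms if $k=n$. Then $\|P\|=1$ and $|\mu|^2=n-3k/4$.

Take $W=RP$ and $b=B\mu/|\mu|$. Choose $a$ so that $\eta_i=0$ for $i\le k$ and $\eta_i\to+\infty$ for $i>k$. In the limit the first $k$ spins form a Curie–Weiss model and the others equal $1$. Thus $Ph=\mu+T\mathbf e_1/2$, where $T$ is symmetric with variance $\chi_k$.

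Let $O$ be a symmetric orthogonal matrix with $O\mathbf e_1=\mu/|\mu|$. Take $U=O$ for $C^{-1}$ and $U=OP$ for $W$. In each case, with the corresponding $(\alpha,\lambda)$, the random variable in (6) is
$$\alpha(Ph)^\top O(Ph)+2\lambda\,\mathbf e_1^\top Ph=c_0+K_kT+c_2T^2$$
for some constants $c_0,c_2$. Since $T$ and $T^2$ are uncorrelated, its variance is at least $\chi_kK_k^2$. Also $\operatorname{tr}O^2=N_v$ and $\mathbb E|OPh|^2\ge|\mu|^2$. Therefore
$$L_C\ge N_v/2+Q,\qquad L_W\ge\max_k\{n-3k/4+\chi_kK_k^2\}\ge n/4+Q .$$

It remains to show $L_W\ge(1-o(1))(n+Q)$ along a sharp sequence. Pass to a subsequence on which $\beta$ has a limit. If the limit is $1$ or $\infty$, then $Q\ge\beta n\chi_n$ gives $n=o(Q)$. If the limit is below $1$, take $k=\lfloor\sqrt n\rfloor$. Then $n-3k/4\sim n$, and $\chi_kK_k^2\sim Q$ by (2) and (3). ∎

**Proof of Theorem 7.** The visible density is proportional to $e^{-V}$, where
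$$\nabla V(v)=v-b-\tfrac12W\Big(\mathbf1+\tanh\tfrac12(W^\top v+a)\Big).$$
Write $v-v'=2re$ with $r>0$ and $|e|=1$. Put $w=W^\top e/2$, so that $|w|^2\le\beta$. The inequality $\tanh(c+z)-\tanh(c-z)\le2\tanh z$ for $z\ge0$, followed by (9), gives
$$\tfrac12e^\top\big(\nabla V(v)-\nabla V(v')\big)\ge r-\sum_iw_i\tanh(w_ir)\ge V_*'(r).\tag{18}$$

*Langevin dynamics.* Let $H_t$ be the semigroup of $dv=-\nabla V\,dt+\sqrt2\,dB_t$. Let $H_t^*$ be the corresponding one-dimensional semigroup for $V_*$. Couple two copies of the first process by reflection [15]. Until they meet, half their distance has noise $\sqrt2\,dB_t$ and, by (18), drift at most $-V_*'$.

The function $V_*'$ is Lipschitz, so the comparison theorem for one-dimensional diffusions applies. For bounded $F$ it gives
$$|H_tF(v)-H_tF(v')|\le2\|F\|_\infty\,u_t(|v-v'|/2),$$
where $u_t(r)$ is the probability that the one-dimensional process started at $r$ has not reached $0$ by time $t$.

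By symmetry, $u_t=H_t^*\operatorname{sign}$ on $(0,\infty)$. Since $\operatorname{sign}$ has mean zero under $\pi_*$, we have $\|H_t^*\operatorname{sign}\|_{L^2(\pi_*)}\le e^{-t/c_*}$. As $u_t$ is nondecreasing,
$$u_t(r)\le e^{-t/c_*}\,\pi_*([r,\infty))^{-1/2}.$$
Thus $H_tF(v)-H_tF(v')=O(e^{-t/c_*})$, locally uniformly in $v,v'$.

The generator of $H_t$ has discrete spectrum, because $|\nabla V|^2/4-\operatorname{tr}\nabla^2V/2\to\infty$ at infinity. Its gap is $1/c_P$. Choose a bounded $F$ of mean zero that is not orthogonal to the corresponding eigenspace. Then $e^{t/c_P}H_tF$ converges in $L^2$ to a nonconstant eigenfunction. If $c_P>c_*$, the preceding estimate would force this limit to be constant. Hence $c_P\le c_*$.

At $\theta_*$ the visible law is, after a rigid motion, the product of $\pi_*$ and a standard Gaussian in dimension $N_v-1$. So $c_P(\theta_*)\ge c_*$, and equality follows.

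*Gibbs sampling.* Maximal correlation is symmetric. Therefore $t_{\rm rel}$ is the best constant in each of
$$\operatorname{Var}F(v)\le t_{\rm rel}\,\mathbb E\operatorname{Var}(F\mid h),\qquad\operatorname{Var}\varphi(h)\le t_{\rm rel}\,\mathbb E\operatorname{Var}(\varphi\mid v).$$
Given $h$, the vector $v$ is Gaussian with covariance $I$. The first inequality and the Gaussian Poincaré inequality then give $c_P\le t_{\rm rel}$.

For the upper bound put $F(v)=\mathbb E[\varphi\mid v]$. For a unit vector $e$,
$$e^\top\nabla F=\operatorname{Cov}\big(\tfrac12e^\top Wx,\ \varphi\mid v\big).$$
The spins are independent given $v$, so Cauchy–Schwarz gives $|\nabla F|^2\le\beta\operatorname{Var}(\varphi\mid v)$. Hence
$$\operatorname{Var}\varphi=\mathbb E\operatorname{Var}(\varphi\mid v)+\operatorname{Var}F\le(1+\beta c_*)\,\mathbb E\operatorname{Var}(\varphi\mid v),$$
which proves $t_{\rm rel}\le1+\beta c_*$. ∎
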